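# Peer Effects from Fragments of an Unobserved Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identification of the linear-in-means model when the data comprise only the outcomes and one characteristic of a few respondents who share a group identifier. Links, network size and non-respondents are unobserved. The network can vary across groups and depend on the errors, and the sampling mechanism is unknown. We suppose that the characteristic is either randomly assigned with infinite support, or has full support and limited dependence on the unobservables. We derive the sharp identified set. Our main result is that endogenous and contextual effects which do not cancel are point identified under two maintained restrictions. The first is that the endogenous effect is non-negative. The second is that, with positive probability, some respondent is sampled together with all of her peers and with a peer of a peer who is not her own peer. The researcher need not know who she is, and three respondents per group can suffice however large the network. Neither restriction can be dropped. Under random assignment and further conditions we give a consistent estimator, and a root-$N$ asymptotically normal one for unweighted networks of bounded size.

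**Key words:** Peer effects, missing data, unobserved networks, random coefficients

## 1. Introduction

We ask whether peer effects can be recovered from an ordinary clustered survey. Such a survey covers a few respondents in each school, firm or village. It does not record who influences whom, and it is silent about those who were not interviewed. A researcher who treats the respondents in a cluster as a peer group makes two errors at once. She includes individuals who are not peers, and she omits individuals who are.

Rose and Yu (2021) show how to correct the second error on its own. In their model all members of a group influence one another equally, and the specified group is a subset of the true one. Only the group size is then misspecified, and its distribution can be recovered if individuals are missing completely at random. They explain that the argument does not extend to specified groups which are not subsets, to unknown heterogeneous sampling probabilities, or to social networks. They leave networks as an open problem.

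We allow all three departures together, and we use no data on links. The specified group can be any set of individuals in an unobserved network, which may be directed, weighted and of unbounded size. We restrict instead the characteristic whose effects are of interest. It must be randomly assigned with infinite support, or have full support and limited dependence on the unobservables. The second case permits selection on outcomes.

We first show that the respondents behave as a linear-in-means system with the *same* parameters on an *effective network*, from which non-respondents drain some of the weight. We characterize the effective networks that can arise, and obtain the sharp identified set.

Our main result (Proposition 3) gives point identification when the endogenous effect is known to be non-negative and is not cancelled by the contextual effect. The remaining condition is local. It must be known that, with positive probability, some respondent is sampled with all of her peers and with one peer of a peer who is not her own peer. No network, and no component of a network, need ever be sampled in full. If some individuals have a single peer, three respondents per cluster can be enough. Proposition 4 shows that identification fails if the sign restriction or either half of the local condition is removed.

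We then turn to the sampling scheme of Rose and Yu (2021). With a randomly assigned characteristic and no isolated individuals, we obtain closed forms for the unknown sampling rate and for the total effect of the characteristic. Finally, we study estimation under random assignment with a fixed number of respondents.

### 1.1 Related literature

Manski (1993) concluded that reference groups must be specified before social effects can be studied. With known groups or networks, identification follows from variation in group size (Lee, 2007; Davezies et al., 2009) or from intransitive triads (Bramoullé et al., 2009). Our local condition includes such a triad, but its location is unknown.

The closest results on unobserved links are as follows. Blume et al. (2015) use knowledge that a given pair is not linked. De Paula et al. (2020) use a panel in which the network is fixed. Lewbel et al. (2023) use many groups together with restrictions on the coefficients of several characteristics. These papers observe every member of the network. We have one cross-section and one characteristic, and most members can be absent.

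Work on sampled networks uses information on links in place of the missing data. This can be a formation model or an estimate of the network distribution (Chandrasekhar and Lewis, 2016; Boucher and Houndetoungan, 2025), a partial network from which to impute (Sun and Zhang, 2026), or data on degrees (Yauck, 2022; Marray, 2025). We are not aware of an earlier result which separates endogenous from contextual effects on a general network when both links and individuals are entirely missing.

Several of our tools are borrowed. The effective network is a discounted form of the stochastic complement of a Markov chain (Meyer, 1989). We treat the reduced form as a random coefficient model, following Beran and Hall (1992) and Masten (2018). Our large support argument is a form of identification at infinity (Chamberlain, 1986). De Paula et al. (2020) note that two networks with the same reduced form satisfy a bilinear equation, which is where our Lemma A begins.

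## 2. Model

A network has a finite number $n$ of members and an $n\times n$ interaction matrix $G$. The matrix is non-negative with zero diagonal, and each row sums to one or to zero. We call $j$ a *peer* of $i$ if $G_{ij}>0$. The network is *unweighted* if each individual gives equal weight to all of her peers. Outcomes are determined by

$$y=\beta Gy+\delta Gx+\gamma x+u,\qquad |\beta|<1, \tag{2.1}$$

where $x$ is the vector of a scalar characteristic. The error $u$ includes correlated effects and the effects of all other characteristics. We write $\theta=(\beta,\gamma,\delta)$ and $\kappa=\gamma\beta+\delta$. For any square matrix $X$ with absolute row sums at most one, let

$$\Pi_\theta(X)\triangleq(I-\beta X)^{-1}(\gamma I+\delta X)=\gamma I+\kappa\sum_{t\ge1}\beta^{t-1}X^t. \tag{2.2}$$

The reduced form matrix is $M=\Pi_\theta(G)$. If $\kappa=0$ then $M=\gamma I$, so the endogenous effect $\beta$ and the contextual effect $\delta$ cancel.

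The specified group $S$ is an ordered list of $m\ge1$ members, whom we call *respondents*. The other members form the set $U$. The researcher observes only $(m,y_S,x_S)$, where

$$y_S=Bx_S+v,\qquad B\triangleq M_{SS},\qquad v\triangleq M_{SU}x_U+\big((I-\beta G)^{-1}u\big)_S. \tag{2.3}$$

The size $n$ and the variables $(G,S,x,u)$ are random, so $B$ is a bounded random matrix. A *structure* comprises $\theta$ and the distribution of these variables. Two structures are *observationally equivalent* if they give the same distribution of $(m,y_S,x_S)$.

**Assumption 1 (The characteristic).** *One of the following is maintained, conditionally on each value of $m$.*

*(a) Random assignment. The vector $x_S$ is independent of $(B,v)$, both $x_S$ and $v$ have finite moments of all orders, and no non-zero polynomial in $x_S$ vanishes almost surely.*

*(b) Large support. The support of $x_S$ is $\mathbb R^m$, and*

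$$\lim_{t\to\infty}\sup_{a}\mathbb P[\|v\|>t\mid x_S=a]=0,\qquad \inf_a\mathbb P[B\in E\mid x_S=a]>0$$

*for every Borel set $E$ with $\mathbb P[B\in E]>0$.*

Subject to the moment conditions, (a) holds if the $x_i$ are i.i.d. with infinite support and independent of $(G,S,u)$. The network, the errors and the sample can then depend on one another in any way. For example, response can depend on popularity, on network size and on unobserved ability. Part (a) also allows individuals to respond independently with an unknown positive probability $\rho(x_i)$, since this only changes the common distribution of respondents' characteristics.

Part (b) holds under independence and full support. It continues to hold if such a distribution is reweighted by a density which is bounded and bounded away from zero. With bounded $n$, the probability of drawing each sample can therefore be any function of $(y,x,G,u)$ that is bounded away from zero.

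## 3. The Effective Network

Define the *effective network* of the respondents by

$$X\triangleq G_{SS}+\beta G_{SU}(I-\beta G_{UU})^{-1}G_{US}. \tag{3.1}$$

It adds to the direct links all paths through non-respondents, discounted by $\beta$ for each non-respondent on the path. We say that a respondent is *covered* if she has at least one peer and all of her peers are respondents.

Let $e_1,\dots,e_m$ be the unit vectors and $\iota$ the vector of ones. Let $C_i(\beta)$ be the convex hull of

$$0,\qquad e_j\ \ (j\ne i),\qquad \beta e_l\ \text{ and }\ \beta^2e_l\ \ (l=1,\dots,m).$$

Let $\mathcal X_\beta$ be the set of $m\times m$ matrices whose $i$th row lies in $C_i(\beta)$ for every $i$. If $\beta\ge0$, then $C_i(\beta)$ is the convex hull of $0$, $\beta e_i$ and $e_j$ $(j\neq i)$. In that case the elements of $\mathcal X_\beta$ are non-negative with row sums at most one.

**Proposition 1.**

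1. *$X\in\mathcal X_\beta$ and $B=\Pi_\theta(X)$.*
2. *Row $i$ of $X$ sums to one if and only if $i$ is covered. It is then equal to row $i$ of $G_{SS}$.*
3. *Every element of $\mathcal X_\beta$ is the effective network of some $(G,S)$.*

Two examples show how the result is used.

**Example 1 - Group interactions.** Suppose that all $n$ members are peers of one another with equal weights. Then $X=-(n-1)^{-1}I+\omega\iota\iota^\top$ for a scalar $\omega$. The within transformation removes the second term and leaves the slope $(\gamma(n-1)-\delta)/(n-1+\beta)$. This is why only the group size matters in Rose and Yu (2021).

**Example 2 - Three respondents.** Suppose that respondent 2 is the only peer of respondent 1, and that respondent 3 is one of the peers of respondent 2. The rest of the network is arbitrary. The first row of $B=\gamma I+X(\beta B+\delta I)$ reads

$$B_{13}=\beta B_{23},\qquad B_{11}=\gamma+\beta B_{21},\qquad B_{12}=\delta+\beta B_{22}.$$

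If $B_{23}\ne0$, these equations determine $\theta$. However, the researcher does not know which groups are of this form, and the other groups give different values of $B_{13}/B_{23}$. She does not observe $B$ either. Indeed, the joint distribution of random coefficients in a system with common regressors is generally not identified (Masten, 2018).

## 4. Identification

### 4.1 The identified set

The second difficulty in Example 2 can be avoided because $\mathcal X_\beta$ is defined by convex restrictions on individual rows. For a candidate $\tilde\theta$ and $a,z\in\mathbb R^m$, define

$$\Phi_{\tilde\theta}(a,z)\triangleq\max_{i}\Big\{z_i-\tilde\gamma a_i-\max_{h\in C_i(\tilde\beta)}h^\top(\tilde\beta z+\tilde\delta a)\Big\}.$$

Think of $a$ as a change in respondents' characteristics and $z$ as the resulting change in their outcomes. Then $\Phi_{\tilde\theta}(a,z)>0$ means that some respondent has reacted by more than any configuration of peers could explain.

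**Proposition 2.** *Let Assumption 1 hold. The following are equivalent.*

1. *Some observationally equivalent structure satisfying the same part of Assumption 1 has parameter $\tilde\theta$.*
2. *For each $m$ and each $a\in\mathbb R^m$, $\Phi_{\tilde\theta}(a,Ba)\le0$ almost surely.*
3. *Almost surely, $B=\Pi_{\tilde\theta}(\tilde X)$ for some $\tilde X\in\mathcal X_{\tilde\beta}$.*

Proposition 2 gives the sharp identified set for either sign of $\beta$. Statement 3 also shows that this set would be no smaller if the researcher were told the distribution of $B$.

### 4.2 Point identification

We now add a restriction on the sample.

**Assumption 2 (Local coverage).** *With positive probability there are three distinct respondents $i,j,l$ such that $i$ is covered, $j$ is a peer of $i$, $l$ is a peer of $j$, and $l$ is not a peer of $i$.*

The event can be rare, and the researcher does not observe when it occurs. It places no restriction on the other peers of $j$ and $l$, or on the rest of the network.

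Suppose that the survey takes $m$ respondents from each network, and that every set of $m$ members can be drawn. Assumption 2 then holds if, with positive probability, some individual with at most $m-2$ peers has a peer of a peer who is neither herself nor her peer. If individuals are sampled independently at any positive rate, it is enough that intransitive triads occur with positive probability. We can now state our main result.

**Proposition 3.** *Suppose that $\beta\ge0$ and Assumptions 1 and 2 are maintained. Then $(\beta,\gamma,\delta)$ is point identified if $\gamma\beta+\delta\ne0$.*

To see the idea, suppose that two parameter values explain the data. By Proposition 2, each reduced form $B$ is then generated by two non-negative effective networks, one for each value. We show that there are only two possibilities. Either one network is an affine function of the other, or one has a link wherever the other has a path. In the second case one network is always transitive, which Assumption 2 excludes. In the first case the covered respondent fixes both coefficients. Her zero weight on herself fixes the intercept, and her unit row sum fixes the slope.

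The restriction $\beta\ge0$ holds in models of conformity and of strategic complementarity. The contextual effect can have either sign. The next result shows that each of the restrictions is needed.

**Proposition 4.**

1. *(Coverage.) Take any structure satisfying Assumption 1 with $\beta\ge0$ and $\kappa\ne0$, and any $b\in(\beta,1)$. There is an observationally equivalent structure satisfying Assumption 1, with $(\tilde\beta,\tilde\gamma,\tilde\kappa)=(\beta/b,\gamma,\kappa/b)$, in which nobody is covered.*
2. *(Intransitivity.) Proposition 3 is false if Assumption 2 requires only a covered respondent.*
3. *(Sign.) For any $-1<\tilde\beta<\beta<0$ there are observationally equivalent structures with these endogenous effects, $m=3$ and $\tilde\kappa=\kappa\neq0$, both satisfying Assumptions 1 and 2.*
4. *(Fixed effects.) Proposition 3 is false if $u$ may contain a network fixed effect with unrestricted dependence on $x$. Even the sign of $\delta$ is then not identified.*

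Part 1 shows that coverage must be maintained and cannot be inferred from the data. It plays the role of the lower bound on group size in Rose and Yu (2021). Parts 2 and 4 mark the boundary between the two papers. Their model has no intransitive triads, and their knowledge of the form of the network allows unrestricted fixed effects.

### 4.3 Random sampling at an unknown rate

Proposition 3 uses the whole conditional distribution of outcomes. Under random sampling, first and second moments suffice for the total effect

$$c\triangleq\frac{\gamma+\delta}{1-\beta}.$$

When everybody has a peer, $c$ is the change in each outcome caused by a unit increase in everybody's characteristic.

**Assumption 3 (Random sampling).** *Every member has a peer. Each member responds with probability $\rho\in(0,1]$, independently of the others and of $(G,x,u)$, and groups with no respondents are unobserved. The $x_i$ are i.i.d., independent of $(n,G,u)$, and take at least three values. The variables $n$, $x_i$ and $\max_i|u_i|$ have finite moments of all orders.*

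Standardize $x_i$ to have mean zero and variance one, and let $\mu_3,\mu_4$ be its third and fourth moments. Define

$$H(x)\triangleq\frac{x^2-\mu_3x-1}{\mu_4-\mu_3^2-1},\qquad t_i\triangleq\sum_{j\in S\setminus i}x_j,\qquad \langle f_i\rangle\triangleq\frac{\mathbb E[\sum_{i\in S}f_i]}{\mathbb E[m]}.$$

We use five averages over respondents,

$$A_1=\langle y_ix_i\rangle,\qquad A_2=\langle y_it_i\rangle,\qquad A_3=\tfrac12\langle y_i^2x_it_i\rangle,$$

$$A_4=\tfrac12\Big\langle y_i^2\Big(t_i^2-\sum_{j\in S\setminus i}x_j^2\Big)\Big\rangle,\qquad A_5=\Big\langle y_i^2\sum_{j\in S\setminus i}H(x_j)\Big\rangle.$$

**Proposition 5.** *Let Assumption 3 hold and $\kappa\neq0$. Then $A_5+A_3-A_1A_2>0$ and*

$$\rho=\frac{A_2^2-A_4}{A_5+A_3-A_1A_2},\qquad c=A_1+\frac{A_2}{\rho}.$$

The result holds for either sign of $\beta$ and needs no intransitive triad. With $N$ i.i.d. specified groups, the sample analogues are smooth functions of sample means. They are therefore root-$N$ consistent and asymptotically normal.

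## 5. Estimation

We return to unrestricted sampling. Suppose that Assumption 1(a) holds and that there are $N$ i.i.d. specified groups, each with the same number $m$ of respondents.

For a multi-index $\alpha$, the regression of $y_S^\alpha$ on $x_S$ is a polynomial. Its terms of degree $|\alpha|$ form the polynomial $a\mapsto\mathbb E[(Ba)^\alpha]$. Collect these leading coefficients, over all $\alpha$, in a sequence $\lambda=(\lambda_1,\lambda_2,\dots)$. Let $\hat\lambda$ be the corresponding least squares estimates, set to zero where undefined. Every finite subvector of $\hat\lambda$ is root-$N$ consistent and asymptotically normal.

Fix $\eta>0$ and a compact set $\Theta\subset[0,1)\times\mathbb R^2$. Let $\mathcal C_\eta$ be the set of non-negative matrices $X$ with row sums at most one for which there are distinct $i,j,l$ with

$$\textstyle\sum_kX_{ik}=1,\qquad X_{ii}=X_{il}=0,\qquad X_{ij}X_{jl}\ge\eta. \tag{5.1}$$

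Let $\mathcal Q$ be the set of pairs $(\tilde\theta,F)$ such that $\tilde\theta\in\Theta$ and $F$ is a distribution on $\mathcal X_{\tilde\beta}$ with $F(\mathcal C_\eta)\ge\eta$. Under Assumption 2, the true pair lies in $\mathcal Q$ if $\theta\in\Theta$ and $\eta$ is small enough. Each pair implies a sequence $\lambda(\tilde\theta,F)$. Our first estimator $\hat\theta$ is the parameter component of a minimizer over $\mathcal Q$ of

$$\sum_{k\ge1}2^{-k}\min\{1,|\hat\lambda_k-\lambda_k(\tilde\theta,F)|\}. \tag{5.2}$$

A second step is available if networks are unweighted and $n$ has a known upper bound. There is then a finite number $J$ of *types* $\tau=(G,S)$, with reduced forms $B_\tau(\tilde\theta)$. For a respondent $i$ and a weight vector $h$, let $\mathcal T_{ih}$ be the set of types in which $i$ is covered and has weights $h$. Draw $m$ independent standard normal vectors in $\mathbb R^m$, independently of the data. For each such vector $a$, each non-empty $\mathcal T_{ih}$ and each $|\alpha|\le J$, define

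$$f(z;\tilde\theta)\triangleq z^\alpha\big\{z_i-\tilde\gamma a_i-h^\top(\tilde\beta z+\tilde\delta a)\big\}\prod_{\tau\notin\mathcal T_{ih}}\|z-B_\tau(\tilde\theta)a\|^2. \tag{5.3}$$

The term in braces is the structural equation of a covered respondent, and the product removes all other types. Stack the expectations $\mathbb E[f(Ba;\tilde\theta)]$ in a vector $\psi(\tilde\theta)$. It is an affine function of finitely many entries of $\lambda$, so it has a sample analogue $\hat\psi$. Let $\check\theta$ be the local minimizer of $\|\hat\psi\|^2$ over $(-1,1)\times\mathbb R^2$ that is closest to $\hat\theta$.

**Proposition 6.** *In the setting of this section, suppose that $\kappa\ne0$ and that the true pair lies in $\mathcal Q$.*

1. *$\hat\theta$ is consistent.*
2. *Suppose also that networks are unweighted, that $n$ has a known upper bound, and that Assumption 2 holds. Then, for almost every draw of the vectors $a$, $\sqrt N(\check\theta-\theta)$ converges to a centred normal distribution.*

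The number of types grows very quickly with the bound on $n$. Part 2 therefore establishes the attainable rate, but gives a practical procedure only for small networks.

## 6. Conclusion

A specified group need not be a peer group, or even a subset of one, for peer effects to be identified. Given suitable variation in one characteristic, a non-negative endogenous effect and effects which do not cancel, it is enough that the sample sometimes contains one individual's peers and one further peer of a peer. Neither the links nor the missing individuals need be observed.

Our results have limits. They do not cover a binary characteristic. For negative endogenous effects we give the sharp identified set, and the total effect under random sampling, but local coverage does not give point identification. For weighted or unbounded networks we prove consistency for $\theta$ but no rate, and we have not studied finite sample performance.

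## Appendix

### Proof of Proposition 1

Let $W=\beta M+\delta I$. From $(I-\beta G)M=\gamma I+\delta G$ we obtain $M=\gamma I+GW$, and hence $W=\kappa I+\beta GW$. The $(U,S)$ block of the last equation gives

$$W_{US}=\beta(I-\beta G_{UU})^{-1}G_{US}W_{SS}.$$

Substituting into the $(S,S)$ block of $M=\gamma I+GW$ yields

$$B=\gamma I+X(\beta B+\delta I). \tag{A.1}$$

Now run a random walk from respondent $i$ with transition matrix $G$, stopping it at any individual without peers. Let $p_t(l)$ be the probability that its first visit to $S$ after time zero occurs at time $t$ and at respondent $l$. Expanding (3.1), row $i$ of $X$ is

$$\sum_{t\ge1}\sum_lp_t(l)\,\beta^{t-1}e_l.$$

The probabilities sum to at most one, and $p_1(i)=0$. For $t\ge2$, $\beta^{t-1}$ lies in the convex hull of $0,\beta,\beta^2$. Hence the row lies in $C_i(\beta)$. In particular $I-\beta X$ is invertible, and (A.1) gives $B=\Pi_\theta(X)$. This proves part 1.

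Let $p=\sum_lp_1(l)$. The absolute sum of the row is at most $p+|\beta|(1-p)$, which is less than one unless $p=1$. We have $p=1$ exactly when $i$ is covered, and then the row equals that of $G_{SS}$. This proves part 2.

For part 3, add two non-respondents $l'$ and $l''$ for each respondent $l$. The only peer of $l'$ is $l$, and the only peer of $l''$ is $l'$. Add one further non-respondent $o$ without peers. A link from $i$ to $j$, $l'$, $l''$ or $o$ contributes its weight times $e_j$, $\beta e_l$, $\beta^2e_l$ or $0$, respectively, to row $i$ of $X$. Any convex combination of these points can be obtained by choosing the weights of $i$. ∎

### Proof of Proposition 2

Fix $m$, condition on it, and write $\Phi=\Phi_{\tilde\theta}$. The function $\Phi$ is Lipschitz and positively homogeneous in $(a,z)$.

*Statements 2 and 3 are equivalent.* A fixed matrix $B$ equals $\Pi_{\tilde\theta}(\tilde X)$ for some $\tilde X\in\mathcal X_{\tilde\beta}$ if and only if

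$$B-\tilde\gamma I=\tilde X(\tilde\beta B+\tilde\delta I)$$

for some such $\tilde X$. Equivalently, for each $i$, row $i$ of $B-\tilde\gamma I$ lies in the compact convex set

$$\{h^\top(\tilde\beta B+\tilde\delta I):h\in C_i(\tilde\beta)\}.$$

By the separating hyperplane theorem, this holds if and only if $\Phi(a,Ba)\le0$ for all $a$. By continuity it suffices to check rational $a$, so the null sets in statement 2 can be combined.

*Statement 1 implies statement 2.* Let $(\tilde B,\tilde v)$ be the reduced form of the equivalent structure. By Proposition 1 and the previous step, $\Phi(a,\tilde Ba)\le0$ for all $a$.

Suppose first that Assumption 1(a) holds. For every $\alpha$, $\mathbb E[y_S^\alpha\mid x_S=a]$ is a polynomial in $a$, and its homogeneous part of degree $|\alpha|$ is $\mathbb E[(Ba)^\alpha]$. Two polynomials which agree almost surely at $x_S$ are equal. Hence $Ba$ and $\tilde Ba$ have the same moments for every $a$. Both are bounded, so they have the same distribution. Statement 2 follows.

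Suppose instead that Assumption 1(b) holds. In the equivalent structure, $\Phi(x_S,y_S)\le L\|\tilde v\|$ for a constant $L$. So for every $\epsilon>0$ there is $t$ such that

$$\mathbb P[\Phi(x_S,y_S)>t\mid x_S]\le\epsilon\quad\text{almost surely.} \tag{A.2}$$

This is a property of the observed distribution, so it also holds in the true structure.

If statement 2 fails, there are $a$ and $\zeta>0$ such that the event $E=\{\Phi(a,Ba)>\zeta\}$ has positive probability. Its conditional probability given $x_S$ is then at least some $p>0$. Choose $t$ in (A.2) for $\epsilon=p/4$. Since $B$ is bounded, there is a constant $L'$ such that, on $E$ and for $\|x_S-sa\|\le1$ with $s>0$,

$$\Phi(x_S,y_S)\ge s\zeta-L'(1+\|v\|).$$

By the tail condition on $v$, for large $s$ the left side of (A.2) is at least $p/2$ throughout the ball $\|x_S-sa\|\le1$. The ball has positive probability, which contradicts (A.2).

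*Statement 3 implies statement 1.* Keep the joint distribution of $(m,x_S,B,v)$. Given $B$, consider the convex weights in the proof of Proposition 1, part 3, which produce some $\tilde X$ with $B=\Pi_{\tilde\theta}(\tilde X)$. They form a non-empty polytope defined by equations that are linear in the weights. Select its element of minimum norm, which is a Borel function of $B$, and let $\tilde G$ be the resulting network.

Give the non-respondents characteristic zero, and set $\tilde u=(I-\tilde\beta\tilde G)(v^\top,0^\top)^\top$. The new structure has parameter $\tilde\theta$ and the same $(m,x_S,B,v)$. It is therefore observationally equivalent and satisfies the same part of Assumption 1. ∎

### Proof of Proposition 3

Call a square matrix *admissible* if it is non-negative with row sums at most one. Let $\mathcal C$ be the set of admissible matrices, of any size, which satisfy (5.1) for some $\eta>0$. Given $\theta$ and $\tilde\theta$, call two admissible matrices $(X,\tilde X)$ *matched* if $\Pi_\theta(X)=\Pi_{\tilde\theta}(\tilde X)$.

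**Lemma A.** *Let $\beta,\tilde\beta\in[0,1)$ and $\kappa\ne0$. Suppose that there is a matched pair with $X\in\mathcal C$, and a possibly different matched pair with $\tilde X\in\mathcal C$. Then $\theta=\tilde\theta$.*

*Proof.* Take the first pair, with indices $i,j,l$ as in (5.1), and let $B$ be the common reduced form. By (2.2), $B_{ij}$ is a positive multiple of $\kappa$ and a non-negative multiple of $\tilde\kappa$. So $\tilde\kappa$ is non-zero and has the sign of $\kappa$. Changing the signs of $\gamma,\delta,\tilde\gamma,\tilde\delta$ if necessary, we take $\kappa,\tilde\kappa>0$.

Define

$$P=\delta+\beta\tilde\gamma,\qquad Q=\tilde\delta+\tilde\beta\gamma,\qquad R=\gamma-\tilde\gamma,\qquad D=\beta\tilde\delta-\tilde\beta\delta.$$

Direct multiplication gives $PQ+RD=\kappa\tilde\kappa$. Every matched pair satisfies

$$(I-\beta X)(\tilde\gamma I+\tilde\delta\tilde X)=(\gamma I+\delta X)(I-\tilde\beta\tilde X),$$

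which rearranges to

$$X(PI+D\tilde X)=Q\tilde X-RI. \tag{A.3}$$

*Step 1: a positivity bound.* Let $r\in[0,1]$ be the spectral radius of $\tilde X$ in the first pair. By the Perron-Frobenius theorem, $\tilde Xw=rw$ for some non-zero $w\ge0$. Then $Bw=\mu w$, where $\mu=(\tilde\gamma+\tilde\delta r)/(1-\tilde\beta r)$. Since $\beta B+\delta I=\kappa(I-\beta X)^{-1}\ge\kappa I$ entrywise, we have $\beta\mu+\delta\ge\kappa$. Hence

$$P+Dr=(\beta\mu+\delta)(1-\tilde\beta r)>0. \tag{A.4}$$

*Step 2: $D=0$.* Suppose that $D<0$. By (A.4), $P>|D|r\ge0$. So $(PI+D\tilde X)^{-1}$ has a convergent Neumann series, and (A.3) gives

$$X=-\frac RPI+\frac{\kappa\tilde\kappa}{P^2}\sum_{t\ge1}\Big(\frac{|D|}{P}\Big)^{t-1}\tilde X^t.$$

Every coefficient in the sum is positive. An off-diagonal entry of $X$ is therefore positive if and only if $\tilde X$ has a walk between the corresponding indices. Since $X_{ij}>0$ and $X_{jl}>0$, there are walks from $i$ to $j$ and from $j$ to $l$. Thus $X_{il}>0$, contrary to (5.1). Hence $D\ge0$.

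Exchanging $\theta$ and $\tilde\theta$ changes the sign of $D$. The same argument applied to the second pair therefore gives $D\le0$.

*Step 3: the affine case.* With $D=0$, (A.4) gives $P>0$, and $Q=\kappa\tilde\kappa/P>0$. Equation (A.3) becomes

$$PX+RI=Q\tilde X.$$

In the first pair, row $i$ of $X$ has a zero diagonal entry and sums to one. Since $\tilde X$ is admissible, $R\ge0$ and $P+R\le Q$. In the second pair, a row of $\tilde X$ has these two properties and $X$ is admissible. Hence $R\le0$ and $Q\le P+R$.

It follows that $R=0$ and $P=Q$. The first equality gives $\gamma=\tilde\gamma$. The second then reads $\kappa=\tilde\kappa$. Finally, $0=D=\beta\tilde\kappa-\tilde\beta\kappa$ gives $\beta=\tilde\beta$, and hence $\delta=\tilde\delta$. ∎

Now take two observationally equivalent structures which satisfy the maintained restrictions, with parameters $\theta$ and $\tilde\theta$, where $\kappa\neq0$. In the first, Assumption 2 and Proposition 1 give $X\in\mathcal C$ with positive probability. Here we use $X_{jl}\ge G_{jl}$, which holds because $\beta\ge0$.

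By Proposition 2, almost surely $\Pi_\theta(X)=\Pi_{\tilde\theta}(\tilde X)$ for some $\tilde X\in\mathcal X_{\tilde\beta}$. This matrix is admissible because $\tilde\beta\ge0$. So there is a matched pair with $X\in\mathcal C$. Exchanging the structures gives a matched pair with $\tilde X\in\mathcal C$. Lemma A yields $\theta=\tilde\theta$. ∎

### Proof of Proposition 4

*Part 1.* Let $\tilde X=bX$. By (2.2), $\Pi_{\tilde\theta}(\tilde X)=\Pi_\theta(X)$. Since $bC_i(\beta)\subseteq C_i(\beta/b)$, we have $\tilde X\in\mathcal X_{\tilde\beta}$, and the construction in Proposition 2 gives an equivalent structure. Its effective network is $\tilde X$, because $\Pi_{\tilde\theta}$ is injective when $\tilde\kappa\ne0$. The row sums of $\tilde X$ are at most $b<1$, so nobody is covered.

*Part 2.* Let every network be a mutually linked pair, with both members sampled. Then $B$ depends on $\theta$ only through $(\gamma+\delta)/(1-\beta)$ and $(\gamma-\delta)/(1+\beta)$. For every $\tilde\beta\in[0,1)$, some $(\tilde\gamma,\tilde\delta)$ reproduces both values.

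*Part 3.* Let $\tilde\gamma=\gamma$, $\tilde\kappa=\kappa\ne0$ and $d=\beta-\tilde\beta>0$. By (2.2), $\Pi_\theta(X)=\Pi_{\tilde\theta}(\tilde X)$ whenever $\tilde X=X(I-dX)^{-1}$. For small $t>0$, put $\epsilon=|\beta|t$ and $s=1/(1+dt)$. The following two pairs $(X,\tilde X)$ satisfy this relation:

$$\begin{pmatrix}0&1&0\\0&-t&\epsilon\\0&0&0\end{pmatrix},\ \ s\begin{pmatrix}0&1&d\epsilon\\0&-t&\epsilon\\0&0&0\end{pmatrix};\qquad\qquad s\begin{pmatrix}0&1&-d\epsilon\\0&t&\epsilon\\0&0&0\end{pmatrix},\ \ \begin{pmatrix}0&1&0\\0&t&\epsilon\\0&0&0\end{pmatrix}.$$

We check that $X\in\mathcal X_\beta$ and $\tilde X\in\mathcal X_{\tilde\beta}$ in both pairs. For a negative endogenous effect, $C_i$ contains a neighbourhood of zero, which deals with the second and third rows. The row $s(0,1,d\epsilon)$ is non-negative and sums to less than one. The row $s(0,1,-d\epsilon)$ equals $se_2+(1-s)\beta e_3$. The remaining first rows equal $e_2$.

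Give each pair probability one half. Let $x_S$ and $v$ be standard normal, independent of each other and of the pair. Construct the networks as in Proposition 1, using a direct link from 2 to 3 for the $(2,3)$ entries. The first structure satisfies Assumption 2 through the first pair, and the second structure through the second pair.

*Part 4.* Let $G$ be the undirected cycle on five members and $\tilde G$ its complement, which is also a cycle. De Paula et al. (2020) use this pair for another purpose. Sample all members and set $\beta=0$. Since $G+\tilde G=(\iota\iota^\top-I)/2$,

$$\gamma x+\delta Gx+u=(\gamma-\delta/2)x-\delta\tilde Gx+\big(u+\tfrac\delta2(\iota^\top x)\iota\big).$$

Both networks satisfy Assumption 2, and the errors differ only by a fixed effect. The contextual effects are $\delta$ and $-\delta$. ∎

### Proof of Proposition 5

Let $o_i=M_{ii}$ and $s_i=\sum_{j\ne i}M_{ij}^2$, where the sum is over the whole network. Since $G\iota=\iota$, we have $\sum_{j\ne i}M_{ij}=c-o_i$. The denominator of $H$ is positive because $x_i$ takes at least three values, and

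$$\mathbb E[H(x_i)]=\mathbb E[x_iH(x_i)]=0,\qquad\mathbb E[x_i^2H(x_i)]=1.$$

Conditionally on $(G,S)$, for respondents $i,j,l$ with $j\ne l$,

$$\mathbb E[y_ix_j]=M_{ij},\qquad \mathbb E[y_i^2x_jx_l]=2M_{ij}M_{il},\qquad\mathbb E[y_i^2H(x_j)]=M_{ij}^2.$$

Given that $i$ responds, each other member responds independently with probability $\rho$. Hence

$$A_1=\langle o_i\rangle,\qquad A_2=\rho\langle c-o_i\rangle,\qquad A_3=\rho\langle o_i(c-o_i)\rangle,$$

$$A_4=\rho^2\langle(c-o_i)^2-s_i\rangle,\qquad A_5=\rho\langle s_i\rangle.$$

With $V=\langle o_i^2\rangle-\langle o_i\rangle^2$, it follows that

$$A_2^2-A_4=\rho^2(\langle s_i\rangle-V),\qquad A_5+A_3-A_1A_2=\rho(\langle s_i\rangle-V).$$

It remains to show that $V<\langle s_i\rangle$. The diagonal of $M=\gamma I+G(\beta M+\delta I)$ gives $o_i-\gamma=\beta\sum_jG_{ij}M_{ji}$. By Jensen's inequality,

$$(o_i-\gamma)^2\le\beta^2\sum_jG_{ij}M_{ji}^2\le\beta^2\sum_{j\ne i}M_{ji}^2.$$

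Sum over all members. Since sampling is independent of $G$, we obtain $V\le\langle(o_i-\gamma)^2\rangle\le\beta^2\langle s_i\rangle$.

Finally, $\langle s_i\rangle>0$. If $M$ were diagonal, then $G=(M-\gamma I)(\beta M+\delta I)^{-1}$ would be diagonal, which is impossible. The inverse exists because $\kappa\ne0$. ∎

### Proof of Proposition 6

*Part 1.* Give distributions the weak topology. The sets $\mathcal C_\eta$ and $\{(\tilde\beta,X):X\in\mathcal X_{\tilde\beta}\}$ are closed, and the matrices are bounded. Hence $\mathcal Q$ is compact. Each $\lambda_k(\tilde\theta,F)$ is continuous on it.

The criterion (5.2) differs from its population version by at most $\sum_k2^{-k}\min\{1,|\hat\lambda_k-\lambda_k|\}$, which converges to zero in probability. The population version is continuous and vanishes at the true pair. It is therefore enough to show that each of its zeros has $\tilde\theta=\theta$.

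At a zero $(\tilde\theta,F)$, let $\tilde X\sim F$. The bounded vectors $Ba$ and $\Pi_{\tilde\theta}(\tilde X)a$ have the same moments, and hence the same distribution, for every $a$. By the equivalence of statements 2 and 3 in Proposition 2, each reduced form can almost surely be generated with the other parameter. Both effective networks lie in $\mathcal C$ with positive probability. Lemma A gives $\tilde\theta=\theta$.

*Part 2.* Write $q(z)$ for the product in (5.3) at $\tilde\theta=\theta$. For a type in $\mathcal T_{ih}$, the term in braces vanishes at $z=B_\tau(\theta)a$ and $\tilde\theta=\theta$, by (A.1). For any other type, the product at $z=B_\tau(\theta)a$ is $O(\|\tilde\theta-\theta\|^2)$. Hence $\psi(\theta)=0$, and the rows of the Jacobian of $\psi$ at $\theta$ are

$$-\mathbb E\big[\mathbf 1\{\tau\in\mathcal T_{ih}\}\,(Ba)^\alpha\,q(Ba)\,\big(h^\top Ba,\ a_i,\ h^\top a\big)\big]. \tag{A.5}$$

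We show that the Jacobian has rank three. By Assumption 2, some type with positive probability has a triad $i,j,l$ as described there. Let $h$ be the weights of $i$ and $B^\circ$ the reduced form of this type.

Since $\kappa\ne0$, the reduced form determines the effective network through $X=(B-\gamma I)(\beta B+\delta I)^{-1}$. By Proposition 1, part 2, every type with reduced form $B^\circ$ therefore lies in $\mathcal T_{ih}$.

For almost every draw, the vectors $a$ form a basis, and each of them maps distinct matrices $B_\tau(\theta)$ to distinct points. Then $q(B^\circ a)>0$. Moreover, some polynomial of degree at most $J$ equals one at $B^\circ a$ and vanishes at all the other points $B_\tau(\theta)a$. Taking the corresponding combination of (A.5) over $\alpha$ shows that $(h^\top B^\circ a,\,a_i,\,h^\top a)$ lies in the row space of the Jacobian.

Any $(d_\beta,d_\gamma,d_\delta)$ in the kernel of the Jacobian thus satisfies

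$$d_\beta\,h^\top B^\circ+d_\gamma\,e_i^\top+d_\delta\,h^\top=0.$$

Entry $l$ of this equation is $d_\beta\sum_kh_kB^\circ_{kl}=0$, because $h_l=0$ and $l\neq i$. By (2.2), each term of the sum is zero or has the sign of $\kappa$, and the term $k=j$ is non-zero. So $d_\beta=0$. Entry $i$ then gives $d_\gamma=0$, and entry $j$ gives $d_\delta=0$.

It follows that $\|\psi\|^2$ has a positive definite Hessian at $\theta$. The criterion $\|\hat\psi\|^2$ is smooth in $\tilde\theta$ and in a finite subvector of $\hat\lambda$. By the implicit function theorem, with probability approaching one it has exactly one stationary point in a small fixed ball around $\theta$. This point is a local minimizer. It is a smooth function of the subvector, and equals $\theta$ when the subvector takes its true value. By part 1, it coincides with $\check\theta$ with probability approaching one. The delta method completes the proof. ∎
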